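\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\inner}[1]{\langle#1\rangle}

\begin{document}
\begin{frontmatter}
\title{Admissibility of state-delayed systems with a stable numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

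\begin{abstract}
We study the Hilbert space system $\dot z(t)=A_0z(t)+\sum_{j=1}^nA_jz(t-\tau_j)+Bu(t)$, where $A_0$ is a generator, $A_1,\dots,A_n$ are bounded and the input space is finite-dimensional. The coefficients need not be diagonal or commute. We assume instead that their joint numerical range describes a uniformly stable family of scalar delay equations. Without delay this says that $A_0$ generates a contraction semigroup. We prove that the delay semigroup is then $O(\log t)$, and that no smaller power of $\log t$ is a bound in general. Next, let $K$ be a closed, convex, subanalytic, uniformly stable family of scalar equations with no imaginary root common to all its members. We show that the Weiss conjecture holds for all delay semigroups with numerical range in $K$ if and only if they are all similar to contraction semigroups, and that this is equivalent to an explicit phase condition on the imaginary roots. In particular, a resolvent condition characterises infinite-time admissibility for $\dot z(t)=Az(t-\tau)+Bu(t)$ whenever the numerical range of $A$ lies in the closed scalar stability region.
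\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this article is infinite-time admissibility of the control operator $B$ in the retarded system
\begin{equation}\label{sys}
\dot z(t)=A_0z(t)+\sum_{j=1}^nA_jz(t-\tau_j)+Bu(t).
\end{equation}
Here $A_0$ generates a $C_0$-semigroup on a Hilbert space $X$, the operators $A_1,\dots,A_n$ are bounded, $0<\tau_1<\dots<\tau_n=\tau$, and $u\in L^2(0,\infty;U)$ with $\dim U<\infty$.

Without delay, diagonal systems are described by the Carleson measure criterion of \cite{HR,W88}. Weiss \cite{W91} conjectured that a resolvent condition characterises admissibility in general. This is false \cite{JZ,LM}, but Jacob and Partington \cite{JP} proved it for contraction semigroups. By the Lumer--Phillips theorem, their hypothesis says that all the scalar equations $\dot y=\inner{A_0x,x}y$ have bounded solutions.

For \eqref{sys} with $A_0$ generating a contraction semigroup, the problem of finding admissibility criteria was raised in \cite{ZP}. Partington and Zawiski \cite{PZ} gave a sufficient condition for the diagonal system $\dot z(t)=Az(t-\tau)+Bu(t)$ with eigenvalues in
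\[
\Lambda_\tau=\{\lambda\ne0:\ \tau|\lambda|<|\Arg\lambda|-\pi/2\},
\]
and this was extended to retarded diagonal systems in \cite{KPZ}. At the end of \cite{PZ} it is suggested that, in the presence of delay, contractivity should give way to a condition resembling membership of $\Lambda_\tau$. It is known that the delay semigroup is contractive for an equivalent inner product when the dissipation of $A_0$ outweighs $\sum_{j\ge1}\|A_j\|$ \cite{Webb,BG}; see also \cite{AFJS} for port-Hamiltonian delay systems. Such a domination condition never holds for the system of \cite{PZ}, where $A_0=0$.

We take the Lumer--Phillips hypothesis literally and assume that the scalar equations
\[
\dot y(t)=\inner{A_0x,x}y(t)+\sum_{j=1}^n\inner{A_jx,x}y(t-\tau_j),\qquad x\in D(A_0),\ \|x\|=1,
\]
are uniformly stable in the sense of Definition~\ref{stable}. Imaginary roots are allowed, and the $A_j$ need not be normal or commute. Under this assumption we determine what becomes of the two classical theorems.

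The Lumer--Phillips theorem survives up to a logarithm. The delay semigroup is $O(\log t)$ (Theorem~\ref{thm:log}), and no smaller power of $\log t$ suffices, even for one delay (Theorem~\ref{thm:sharp}). For comparison, the resolvent bound that comes directly from the assumption allows Hilbert space semigroups to grow almost linearly \cite{EZ}.

The Jacob--Partington theorem depends on a \emph{phase condition}: two scalar characteristic functions with a common imaginary root must have parallel derivatives there. A quantitative form of this condition makes the delay semigroup similar to a contraction semigroup (Theorem~\ref{thm:sim}). For a closed, convex, subanalytic, stable family of scalar equations with no imaginary root common to all of them, the phase condition is necessary and sufficient for the Weiss conjecture to hold for every delay semigroup with numerical range in that family (Theorem~\ref{thm:main}). Its quantitative form is automatic when only one coefficient is non-scalar, and for self-adjoint coefficients with one delay.

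Several tools have earlier sources. Resolvent bounds from the numerical range of an operator function are classical \cite{Markus}. A common multiplier making a convex family of strictly stable polynomials positive real was constructed in \cite{ADKKM}; our problem is the regularity of such a multiplier when roots reach the axis. The passage from dilations to similarity is in the spirit of \cite{Holbrook,OT}. The counterexamples use the facts that an accretive factor can destroy square function estimates \cite{MY} and that these estimates govern the Weiss conjecture for analytic semigroups \cite{LM}.

Section~\ref{sec:2} fixes the setting and Section~\ref{sec:3} contains the theorems. Examples and conclusions follow in Sections~\ref{sec:4} and~\ref{sec:5}.

\section{Preliminaries}\label{sec:2}
Hilbert spaces are complex and separable. We write $\CC_+=\{s=\sigma+i\omega:\sigma>0\}$, $H^p=H^p(\CC_+)$, $P_\sigma(\omega)=\sigma/(\pi(\sigma^2+\omega^2))$ and $\check\varphi(t)=\int_\RR\varphi(\xi)e^{i\xi t}\,d\xi$. The positive constants $C$ and $c'$ may change from line to line. We use the following standard consequence of the theorems of Herglotz and Naimark.

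\begin{thm}\label{herglotz}
Let $H:\CC_+\to\cL(X)$ be analytic with $\re H\ge0$, and suppose that $a:=\limsup_{\sigma\to\infty}\sigma\|H(\sigma)\|<\infty$. Then $H(s)=V^*(s-iD)^{-1}V$, where $D$ is self-adjoint on a Hilbert space $\mathcal H$, $V\in\cL(X,\mathcal H)$ and $\|V\|^2\le a$.
\end{thm}

We also need the {\L}ojasiewicz inequality \cite[Theorem 6.4]{BM}. Subanalytic sets include polyhedra and all sets described locally by finitely many real-analytic inequalities.

\begin{thm}\label{loj}
Let $f,g$ be real-analytic near a compact subanalytic set $Y\subset\RR^d$, and let $g$ vanish at all zeros of $f$ in $Y$. Then $|g|\le C|f|^\beta$ on $Y$ for some $C,\beta>0$.
\end{thm}

\subsection{The delayed equation setting}
On $\cX=X\times L^2(-\tau,0;X)$ the operator
\[
\cA\binom xf=\binom{A_0x+\sum_{j=1}^nA_jf(-\tau_j)}{f'},
\]
defined for $f\in W^{1,2}(-\tau,0;X)$ with $f(0)=x\in D(A_0)$, generates the \emph{delay semigroup} $\cT(t)\binom xf=\binom{z(t)}{z(t+\cdot)}$; see \cite[Chapter 3]{BP}. Put
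\[
\Delta(s)=s-A_0-\sum_{j=1}^ne^{-s\tau_j}A_j,\qquad R(s)=\Delta(s)^{-1}.
\]
Then $s\in\rho(\cA)$ exactly when $R(s)$ exists in $\cL(X)$, and in that case
\begin{equation}\label{res}
R(s,\cA)\binom x0=\binom{R(s)x}{e^{s\,\cdot}R(s)x}.
\end{equation}
Let $S(t)x$ be the first component of $\cT(t)\binom x0$. The Laplace transform of $S$ is $R$. Taking transforms shows that for $u=0$ and $t\ge\tau$
\begin{equation}\label{voc}
z(t)=S(t)x+\int_0^\tau S(t-r)\tilde f(r)\,dr,\qquad \tilde f(r)=\sum_{j:\,\tau_j>r}A_jf(r-\tau_j).
\end{equation}
Suppose that $A_0-a$ is dissipative, and give $\cX$ the equivalent squared norm $\|x\|^2+\sum_j\int_{-\tau_j}^0\|f\|^2$. Integration by parts and the Lumer--Phillips theorem give, in this norm,
\begin{equation}\label{quasi}
\|\cT(t)\|\le e^{\kappa_0t},
\end{equation}
where $\kappa_0$ depends only on $a$, $n$ and the $\|A_j\|$, $j\ge1$; compare \cite{Webb,BG}.

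\subsection{The admissibility problem}
Let $X_{-1}$ and $\cX_{-1}$ be the extrapolation spaces of $A_0$ and $\cA$.

\begin{defn}
An operator $\cB\in\cL(U,\cX_{-1})$ is \emph{infinite-time admissible} if $\|\int_0^t\cT(r)\cB u(r)\,dr\|_\cX\le C\|u\|_{L^2}$ with $C$ independent of $t$ and $u$. When $\CC_+\subset\rho(\cA)$, we say that $\cT$ has the \emph{Weiss property} if every $\cB$ with $\dim U<\infty$ and
\begin{equation}\label{weiss}
\sup_{s\in\CC_+}\sqrt{\re s}\,\|R(s,\cA)\cB\|<\infty
\end{equation}
is infinite-time admissible.
\end{defn}

For an admissible $\cB$ the functions $\inner{R(\cdot,\cA)\cB u_0,v}$ lie in $H^2$, with norm at most $C\|u_0\|\|v\|$. Hence \eqref{weiss} is always necessary.

\begin{thm}[Jacob--Partington \cite{JP}]\label{JP}
Every contraction semigroup on a Hilbert space has the Weiss property.
\end{thm}

For large $s$ we have $\|R(s)x\|\le C\|x\|_{-1}$. So every $B\in\cL(U,X_{-1})$ defines $\cB=\binom B0\in\cL(U,\cX_{-1})$, and admissibility of $B$ for \eqref{sys} means admissibility of $\cB$. By \eqref{res}, condition \eqref{weiss} then reads
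\begin{equation}\label{weissB}
\sup_{s\in\CC_+}\sqrt{\re s}\,\|\Delta(s)^{-1}B\|<\infty.
\end{equation}

\section{Delay systems with a stable numerical range}\label{sec:3}
The delays are fixed. The \emph{numerical range} of \eqref{sys} is
\[
W=\{(\inner{A_0x,x},\dots,\inner{A_nx,x}):x\in D(A_0),\ \|x\|=1\}\subset\CC^{n+1}.
\]
A point $p\in\CC^{n+1}$ describes a scalar equation with characteristic function
\[
\Delta_p(s)=s-p_0-\sum_{j=1}^np_je^{-s\tau_j}.
\]

\begin{defn}\label{stable}
A non-empty set $K\subset\CC^{n+1}$ is \emph{stable} if $b_K:=\sup_{p\in K}\sum_{j\ge1}|p_j|$ is finite and there is $c>0$ such that
\begin{equation}\label{kreiss}
|\Delta_p(s)|\ge c\re s\qquad(p\in K,\ s\in\CC_+).
\end{equation}
\end{defn}

\begin{rem}\label{rem}
Inequality \eqref{kreiss} holds if the scalar fundamental solutions are bounded by $1/c$. A compact $K$ is stable as soon as no $\Delta_p$ has a root in $\CC_+$ or a multiple imaginary root. Indeed, suppose that $\Delta_{p^k}(s_k)/\re s_k\to0$. Along a subsequence, $p^k\to p$ and $s_k$ tends to an imaginary root $s_0$ of $\Delta_p$. By Hurwitz's theorem $\Delta_{p^k}$ has a root $\zeta_k\to s_0$, and $\re\zeta_k\le0$. Then $|\Delta_{p^k}(s_k)|/\re s_k\ge|\Delta_{p^k}(s_k)|/|s_k-\zeta_k|\to|\Delta_p'(s_0)|>0$, a contradiction.

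On any stable set $\re p_0\le b_K$. Otherwise $s\mapsto s-\Delta_p(s)$ maps the disc $|s-p_0|\le b_K$, which lies in $\CC_+$, into itself, and so has a fixed point there.
\end{rem}

\begin{prop}\label{basic}
If $W$ is stable, then so is its closed convex hull. Moreover \eqref{quasi} holds, $\CC_+\subset\rho(\cA)$, and
\begin{equation}\label{Rbound}
\|R(s)\|\le\sup_{p\in W}|\Delta_p(s)|^{-1}\le(c\re s)^{-1}\qquad(s\in\CC_+).
\end{equation}
\end{prop}
\begin{proof}
The affine map $p\mapsto\Delta_p(s)$ sends $W$ onto the numerical range of $\Delta(s)$, which is convex by the Toeplitz--Hausdorff theorem. This proves the first claim. By Remark~\ref{rem}, $A_0-b_W$ is dissipative. Finally, $\|\Delta(s)x\|\ge\inf_W|\Delta_p(s)|\,\|x\|$. Hence the non-empty set of $s\in\CC_+$ at which $\Delta(s)$ is invertible is both open and closed in $\CC_+$.
\end{proof}

\subsection{Analysis of the scalar equations}
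In this subsection $K$ is closed, convex and stable, and estimates are uniform in $p,q\in K$. Note that $\Delta_p'$ and $\Delta_p''$ are uniformly bounded for $\re s\ge-1$.

Let $a_p$ be the continuous argument of $\Delta_p$ on $\CC_+$ that tends to $0$ as $s\to+\infty$. It is a bounded harmonic function, because $\Delta_p$ is entire and $\Delta_p(s)/s\to1$ as $|s|\to\infty$ in $\CC_+$. Put $a_p(i\omega)=\lim_{\sigma\downarrow0}a_p(\sigma+i\omega)$. If $|a_p-a_q|$ took the value $\pi$ at a point of $\CC_+$, a convex combination of $\Delta_p$ and $\Delta_q$ would vanish there. Therefore
\begin{equation}\label{pi}
|a_p(s)-a_q(s)|\le\pi\qquad(\re s\ge0).
\end{equation}
In particular the $a_p$ are uniformly bounded. We first examine high frequencies and then the neighbourhood of a root.

\begin{lem}\label{high}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\re\Delta_p\ge0$ on $\CC_+$ for all $p\in K$.
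\item[(b)] There are $L,c_1,C_1>0$ such that, for all $p\in K$, we have $|\Delta_p(s)|\ge c_1|s|$ when $\re s\ge0$ and $|s|\ge L$, and $|a_p(i\omega)-C_1/\omega|\le\pi/2$ when $|\omega|\ge L$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\lambda_p=b_K+1-p_0$. Then $\re\lambda_p\ge1$ and $\Delta_p(s)=s+\lambda_p+O(1)$ for $\re s\ge0$.
\begin{itemize}
\item[1.] Suppose that $|\Arg\lambda_p|\le\pi/2-\delta$ on $K$ for some $\delta>0$. Then $|s+\lambda_p|\ge|s|\sin\delta$, so $a_p(s)=\Arg(s+\lambda_p)+O(1/|s|)$ for large $|s|$. For $\omega>0$ we have $-\pi/2+\delta\le\Arg(i\omega+\lambda_p)\le\pi/2$, and symmetrically for $\omega<0$. This gives (b).

\item[2.] Otherwise there are $q^k\in K$ with $|\lambda_{q^k}|\to\infty$ and $q^k/|\lambda_{q^k}|\to(\pm i,0,\dots,0)$. By symmetry take the plus sign. As $K$ is closed and convex, $p+(it,0,\dots,0)\in K$ for all $p\in K$ and $t\ge0$. Thus $\Delta_p$ omits the ray $i[0,\infty)$ on $\CC_+$.

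Fix $p$. For large $\omega$ we have $\im\Delta_p(\sigma+i\omega)>0$ for all $\sigma>0$. Then $\re\Delta_p(\sigma+i\omega)$ has no zero $\sigma>0$, and so it is positive. This function is almost periodic in $\omega$, hence non-negative for every $\omega$. This gives (a).\qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{local}
There is $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$, $p\in K$ and $|\Delta_p(i\omega)|\le\rho$, then $|\Delta_p'(i\omega)|\ge c/2$ and $\Delta_p(s)=(s-\zeta_p)E_p(s)$, where $\re\zeta_p\le0$, $|\zeta_p-i\omega|\le4\rho/c$, and
\[
E_p(s)=\Delta_p'(i\omega)(1+O(\rho)),\qquad E_p'(s)=O(1)\qquad(|s-i\omega|\le8\rho/c).
\]
\end{lem}
\begin{proof}
We have $c\sigma\le|\Delta_p(\sigma+i\omega)|\le\rho+\sigma|\Delta_p'(i\omega)|+C\sigma^2$. The choice $\sigma=\sqrt\rho$ gives the first claim. Rouch\'e's theorem on $|s-i\omega|=4\rho/c$ gives the root $\zeta_p$. The remaining claims follow from $E_p(s)=\int_0^1\Delta_p'(\zeta_p+t(s-\zeta_p))\,dt$.
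\end{proof}

\begin{defn}
The set $K$ satisfies the \emph{phase condition} if, for $p,q\in K$ and $\omega\in\RR$,
\begin{equation}\tag{P}\label{P}
\Delta_p(i\omega)=\Delta_q(i\omega)=0\quad\Longrightarrow\quad\Delta_p'(i\omega)\overline{\Delta_q'(i\omega)}\in\RR.
\end{equation}
It satisfies the \emph{H\"older phase condition} if for every bounded interval of frequencies $\omega$ there are $C$ and $\beta\in(0,1]$ such that, for all $p,q\in K$,
\begin{equation}\tag{H}\label{H}
\big|\im\Delta_p'(i\omega)\overline{\Delta_q'(i\omega)}\big|\le C\big(|\Delta_p(i\omega)|+|\Delta_q(i\omega)|\big)^\beta.
\end{equation}
\end{defn}

Adding a small $\delta$ to $p_0$ moves a simple root $i\omega$ by about $\delta/\Delta_p'(i\omega)$. So \eqref{P} says that equations sharing an imaginary root move it in parallel directions under the same perturbation.

Clearly \eqref{H} implies \eqref{P}. \emph{For subanalytic $K$ they are equivalent.} To see this, apply Theorem~\ref{loj} to $f=|\Delta_p(i\omega)|^2+|\Delta_q(i\omega)|^2$ and $g=\im\Delta_p'(i\omega)\overline{\Delta_q'(i\omega)}$ on the compact set of $(p,q,\omega)\in K\times K\times[-L,L]$ where $f\le1$. Where $f>1$, condition \eqref{H} is trivial because $g$ is bounded.

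\begin{prop}\label{mult}
There is a bounded real function $\theta\in L^2(\RR)$ such that
\begin{equation}\label{h}
h(s)=\exp\Big(\frac i\pi\int_\RR\frac{\theta(\xi)}{s-i\xi}\,d\xi\Big)
\end{equation}
satisfies $\re(\Delta_p/h)\ge0$ on $\CC_+$ for all $p\in K$. One can always choose $\theta$ of bounded variation on $\RR$. If \eqref{H} holds, one can instead choose it H\"older continuous on $\RR$.
\end{prop}
\begin{proof}
\begin{itemize}
\item[1.] In case (a) of Lemma~\ref{high} take $\theta=0$. Assume (b). The argument of $h$ is the Poisson integral of $\theta$, and $a_p$ is the Poisson integral of its boundary values. So it is enough to have
\begin{equation}\label{between}
|a_p(i\omega)-\theta(\omega)|\le\pi/2\qquad(p\in K).
\end{equation}
This constraint is convex in $\theta(\omega)$, and $C_1/\omega$ satisfies it for $|\omega|\ge L$. By a smooth partition of unity it suffices to construct $\theta$ on $[-2L,2L]$.

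\item[2.] For small $\sigma>0$ we have $\partial_\omega a_p(\sigma+i\omega)=\re(\Delta_p'/\Delta_p)(\sigma+i\omega)\ge-C$. This is clear if $|\Delta_p(i\omega)|>\rho_0$. Otherwise it follows from Lemma~\ref{local}, since $\re(s-\zeta_p)^{-1}\ge0$. Hence $a_p(i\omega)+C\omega$ is non-decreasing, and so is its supremum over $p$. The function $\theta(\omega)=\sup_pa_p(i\omega)-\pi/2$ therefore has bounded variation on $[-2L,2L]$. It satisfies \eqref{between} by \eqref{pi}.

\item[3.] Assume \eqref{H}. We claim that for $\omega,\omega'\in[-2L,2L]$
\begin{equation}\label{key}
a_p(i\omega')-a_q(i\omega)\le\pi+C_2\rho^\beta,\qquad\rho=|\omega-\omega'|^{1/2}.
\end{equation}
Only small $\rho>0$ need be considered. If $|\Delta_p(i\omega)|>\rho$, then $a_p(i\omega')=a_p(i\omega)+O(\rho)$, and \eqref{key} follows from \eqref{pi}. The same applies if $|\Delta_q(i\omega)|>\rho$.

In the remaining case Lemma~\ref{local} gives, for $s\in\CC_+$ with $|s-i\omega|\le8\rho/c$,
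\begin{equation}\label{arglocal}
a_p(s)=\Arg(s-\zeta_p)+\vartheta_p+O(\rho),
\end{equation}
where $\vartheta_p$ is an argument of $\Delta_p'(i\omega)$, and likewise for $q$. At $s=i\omega+8\rho/c$ the first term has modulus at most $\pi/6$. So \eqref{pi} gives $|\vartheta_p-\vartheta_q|\le4\pi/3+O(\rho)$.

Lemma~\ref{local} applies to every point of the segment $[p,q]$. Hence the segment joining $\Delta_p'(i\omega)$ to $\Delta_q'(i\omega)$ lies in the annulus $c/2\le|\cdot|\le C$, and $\vartheta_p-\vartheta_q$ stays a fixed distance from $\pm\pi$. By \eqref{H}, $|\sin(\vartheta_p-\vartheta_q)|\le C\rho^\beta$. Together these facts give $|\vartheta_p-\vartheta_q|\le C\rho^\beta$. Now \eqref{key} follows from \eqref{arglocal}, in which the first term has modulus at most $\pi/2$.

\item[4.] The function
\[
\theta(\omega)=\sup_{p\in K,\ |\omega'|\le2L}\big(a_p(i\omega')-C_2|\omega-\omega'|^{\beta/2}\big)-\frac\pi2
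\]
is H\"older continuous, and it satisfies \eqref{between} by \eqref{key}.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of the whole system}
Let $W\subset K$ with $K$ closed, convex and stable, and take $h$ from Proposition~\ref{mult}. The Cauchy--Schwarz inequality gives $|\log h(s)|\le C\sigma^{-1/2}$. With $y=R(s)x$ we have
\[
\re\inner{h(s)R(s)x,x}=|h(s)|^2\re\big(\inner{\Delta(s)y,y}/h(s)\big)\ge0.
\]
By \eqref{Rbound} and Theorem~\ref{herglotz},
\begin{equation}\label{rep}
h(s)R(s)=V^*(s-iD)^{-1}V,\qquad\|V\|^2\le1/c.
\end{equation}
The two choices of $\theta$ lead to the next two theorems.

\begin{thm}\label{thm:log}
Let $W\subset K$, where $K$ is closed, convex and stable. Then
\[
\|\cT(t)\|\le C\log(2+t)\qquad(t\ge0),
\]
where $C$ depends only on $K$ and the delays. In particular such a bound holds for every system \eqref{sys} with a stable numerical range.
\end{thm}
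\begin{proof}
\begin{itemize}
\item[1.] The norm of an operator is at most twice its numerical radius. So by \eqref{voc} and \eqref{quasi} it suffices to estimate $\inner{S(t)x,x}$ for $\|x\|=1$ and $t\ge1$. In case (a) of Lemma~\ref{high} we have $h=1$, and $S(t)=V^*e^{itD}V$ is bounded. Assume (b), and put $g(s)=\inner{R(s)x,x}$. For $|s|\ge L$ we have $g=O(|s|^{-1})$ and $g'=-\inner{R\Delta'Rx,x}=O(|s|^{-2})$. Laplace inversion and Cauchy's theorem give, for every $\sigma>0$,
\begin{equation}\label{inv}
t\,|\inner{S(t)x,x}|\le\frac{e^{\sigma t}}{2\pi}\int_\RR|g'(\sigma+i\omega)|\,d\omega.
\end{equation}

\item[2.] Take $\theta$ of bounded variation. By \eqref{rep}, $H:=hg=\int(s-i\xi)^{-1}\,d\mu(\xi)$ for a positive measure $\mu$ of mass at most $1/c$. Hence $|H'|\le\sigma^{-1}\re H$. Integration by parts in \eqref{h} gives
\begin{equation}\label{logder}
\frac{h'(s)}{h(s)}=\frac1\pi\int_\RR\frac{d\theta(\xi)}{s-i\xi}.
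\end{equation}
Put
\[
v_\sigma(\omega)=\re H(\sigma+i\omega),\quad w_\sigma(\omega)=|h(\sigma+i\omega)|^{-1},\quad\mathcal E(\sigma)=\int_\RR v_\sigma w_\sigma.
\]
Then $0\le v_\sigma w_\sigma\le|g|\le1/(c\sigma)$. Also $\mathcal E(\sigma)$ is finite for all $\sigma>0$ and bounded for $\sigma\ge1$.

\item[3.] We show that $\mathcal E(\sigma)\le\mathcal E(2\sigma)+C$. We have $v_{2\sigma}=P_\sigma*v_\sigma$. Since $1/h$ is bounded and analytic for $\re s\ge\sigma$, we also have $w_{2\sigma}\le P_\sigma*w_\sigma$. Therefore $\int v_\sigma w_{2\sigma}\le\int v_{2\sigma}w_\sigma$, and so
\[
\mathcal E(\sigma)-\mathcal E(2\sigma)\le\int_\RR(v_\sigma+v_{2\sigma})\,|w_\sigma-w_{2\sigma}|.
\]
The real part of \eqref{logder} says that $\partial_\sigma\log|h|=P_\sigma*d\theta$. Hence
\[
\ell_\sigma:=|\log w_\sigma-\log w_{2\sigma}|\le\int_\sigma^{2\sigma}P_r*|d\theta|\,dr,
\]
which gives $\ell_\sigma\le C$ and $\int\ell_\sigma\le C\sigma$. The first bound implies $|w_\sigma-w_{2\sigma}|\le C\ell_\sigma\min(w_\sigma,w_{2\sigma})$. Consequently $\mathcal E(\sigma)-\mathcal E(2\sigma)\le C\sigma^{-1}\int\ell_\sigma\le C$. By iteration, $\mathcal E(\sigma)\le C\log(2/\sigma)$ for $0<\sigma\le1$.

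\item[4.] From $g'=H'/h-gh'/h$ we obtain
\[
\int_\RR|g'(\sigma+i\omega)|\,d\omega\le\frac{\mathcal E(\sigma)}\sigma+\frac1\pi\int_\RR\int_\RR\frac{|g(\sigma+i\omega)|}{|\sigma+i(\omega-\xi)|}\,d\omega\,|d\theta|(\xi).
\]
Let $\sigma\le1$. In the inner integral the range $|\omega-\xi|\le1$ contributes at most $C\sigma^{-1}\log(2/\sigma)$. The rest contributes at most $C\|g(\sigma+i\,\cdot)\|_{L^2}\le C/\sigma$. Taking $\sigma=1/t$ in \eqref{inv} completes the proof.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:sim}
Let $W\subset K$, where $K$ is closed, convex and stable and satisfies \eqref{H}. Then $\cT$ is similar to a contraction semigroup and has the Weiss property. In particular, for $\dim U<\infty$, an operator $B\in\cL(U,X_{-1})$ is infinite-time admissible for \eqref{sys} if and only if \eqref{weissB} holds.
\end{thm}
\begin{proof}
Call an operator function on $[0,\infty)$ \emph{dilatable} if it has the form $V_1\mathcal U(t)V_2$, with $V_1,V_2$ bounded and $\mathcal U$ a unitary $C_0$-group. Direct sums show that sums of dilatable functions are dilatable. Every $\chi\in C_c^\infty(\RR)$ is the Fourier transform of an integrable function and hence dilatable. Tensor products then show that multiplication by $\chi$ preserves dilatability.
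\begin{itemize}
\item[1.] Take $\theta$ H\"older continuous, of order $\beta<1$ say. Then $\log h\in H^2$ and
\[
|(\log h)'(s)|\le\frac1\pi\int_\RR\frac{|\theta(\xi)-\theta(\omega)|}{|s-i\xi|^2}\,d\xi\le C\sigma^{\beta-1}.
\]
It follows that $m=1/h$ is bounded and H\"older continuous on $\overline{\CC_+}$, and that $m-1\in H^2$. For $\xi\in\RR$ and $d=s-i\xi$ we have the identity
\[
\frac{m(s)}d=\frac{m(i\xi)}d+\frac{1-m(i\xi)}{d+1}+q_\xi(s),\qquad q_\xi(s)=\frac{m(s)-m(i\xi)}{d(d+1)}+\frac{m(s)-1}{d+1}.
\]
The first term of $q_\xi$ is $O(\min(|d|^{\beta-1},|d|^{-2}))$, and the second is a product of two $H^2$ functions. So $\sup_\xi\|q_\xi\|_{H^1}<\infty$. Put $k(\xi,\eta)=(1-m(i\xi))P_1(\eta-\xi)+q_\xi(i\eta)/(2\pi)$. Cauchy's formula gives
\[
\frac{m(s)}{s-i\xi}=\frac{m(i\xi)}{s-i\xi}+\int_\RR\frac{k(\xi,\eta)}{s-i\eta}\,d\eta,\qquad\sup_\xi\int_\RR|k(\xi,\eta)|\,d\eta<\infty.
\]

\item[2.] Represent $D$ in \eqref{rep} as multiplication by a real function $\xi(\cdot)$ on a space $L^2(\Omega)$, and write $k=k_1k_2$ with $|k_1|=|k_2|$. The operators $G_2f=k_2(\xi(\cdot),\eta)f$ and $G_1g=\int k_1(\xi(\cdot),\eta)g(\cdot,\eta)\,d\eta$ act boundedly between $L^2(\Omega)$ and $L^2(\Omega\times\RR)$. By \eqref{rep}, step 1 and uniqueness of Laplace transforms,
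\[
S(t)=V^*m(iD)e^{itD}V+V^*G_1e^{it\eta}G_2V.
\]
Thus $S$ is dilatable, say $S(t)=V_1\mathcal U(t)V_2$.

\item[3.] By \eqref{voc}, for $t\ge2\tau$ and $r\in[-\tau,0]$,
\[
z(t+r)=V_1\mathcal U(r)\,\mathcal U(t)\Big(V_2x+\int_0^\tau\mathcal U(-r')V_2\tilde f(r')\,dr'\Big).
\]
So $\cT$ agrees on $[2\tau,\infty)$ with a dilatable function $\Phi$. By \eqref{quasi} and Sz.-Nagy's dilation theorem, $e^{-\kappa_0t}\cT(t)$ is dilatable. Choose $\chi\in C_c^\infty(\RR)$ equal to $1$ on $[0,2\tau]$. Then
\[
\cT=\Phi-\chi\Phi+(\chi e^{\kappa_0t})(e^{-\kappa_0t}\cT)
\]
is dilatable.

\item[4.] Changing notation, write $\cT(t)=V_1\mathcal U(t)V_2$. Let $\mathcal M$ be the closed span of the spaces $\mathcal U(t)V_2\cX$, $t\ge0$. We have $V_1V_2=I$, and the semigroup law gives $V_1\mathcal U(t)=\cT(t)V_1$ on $\mathcal M$. Hence $\inf\{\|y\|:y\in\mathcal M,\ V_1y=v\}$ is an equivalent Hilbert norm of $v\in\cX$, and every $\cT(t)$ is contractive for it. Theorem~\ref{JP} now applies.\qedhere
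\end{itemize}
\end{proof}

\subsection{Necessity of the phase condition}
Both counterexamples below are built from the same operators. Identify $l^2$ with the Hardy space of the unit disc, with basis $e_j=w^{j-1}$, $j\ge1$. Let $Q$ be the Toeplitz operator whose symbol is the indicator of the upper half circle, so that $0\le Q\le I$. For $\gamma\in\CC$ with $|\re\gamma|<1/2$ put
\[
M_\gamma=e^{-i\pi\gamma}Q+e^{i\pi\gamma}(I-Q),\qquad\psi(w)=\Big(\frac{1+w}{1-w}\Big)^\gamma,\qquad\psi_j=w^{j-1}\psi\in l^2.
\]
Finally let $r_j=(j!)^{-2}$ and $N=\diag(r_j)$.

\begin{lem}\label{toep}
Let $L\ge1$, $0<|s|\le L$ and $F=sM_\gamma+\diag(\zeta_kr_k)+E$, where $L^{-1}\le|\zeta_k|\le L$ and $\|E\|\le L|s|^2$. Suppose that $F$ is invertible with $\|F^{-1}\|\le L/|s|$. Then, with $C=C(L,\gamma)$,
\begin{itemize}
\item[(i)] $\|F^{-1}e_k\|\le C/(|s|+r_k)$ for all $k$;
\item[(ii)] $\|(s+\zeta_jr_j)F^{-1}e_j-\psi_j\|\le Cj^{-2}$ whenever $r_j/L\le|s|\le Lr_j$.
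\end{itemize}
\end{lem}
\begin{proof}
Let $Z=\diag(\zeta_kr_k)$. The operator $F^{-1}Z=I-F^{-1}(sM_\gamma+E)$ has norm at most $C$, which gives (i).

On the upper and lower half circles $\psi(e^{it})=|\cot(t/2)|^\gamma e^{\pm i\pi\gamma/2}$. So multiplication by the symbol of $M_\gamma$ turns $\psi(w)$ into $\psi(\bar w)$. Hence $M_\gamma\psi_j=e_j+y_j$, where $y_j$ lies in the span of $e_1,\dots,e_{j-1}$ and $\|y_j\|\le\|\psi\|$. Thus
\[
F\psi_j=(s+\zeta_jr_j)e_j+sy_j+Z(\psi_j-e_j)+E\psi_j.
\]
Apply $F^{-1}$, and note that $y_1=0$ and $F^{-1}y_j=(F^{-1}Z)Z^{-1}y_j$. The last three terms become $O(|s|/r_{j-1})$, $O(r_{j+1}/|s|)$ and $O(|s|)$. Each is $O(j^{-2})$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $K\subset\CC^{n+1}$ be closed, convex, stable and subanalytic. Assume that no imaginary number is a root of every $\Delta_p$, $p\in K$. The following are equivalent.
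\begin{itemize}
\item[(i)] $K$ satisfies the phase condition \eqref{P}.
\item[(ii)] For every system \eqref{sys} with $W\subset K$, the delay semigroup is similar to a contraction semigroup.
\item[(iii)] For every system \eqref{sys} with $W\subset K$, the delay semigroup has the Weiss property.
\end{itemize}
If (i) fails, then (iii) fails for a system with bounded coefficients and an operator $\cB\in\cL(\CC,\cX)$. This last assertion does not require $K$ to be subanalytic.
\end{thm}
\begin{proof}
Since \eqref{P} implies \eqref{H} here, Theorem~\ref{thm:sim} gives (i)$\Rightarrow$(ii), and Theorem~\ref{JP} gives (ii)$\Rightarrow$(iii). Suppose that \eqref{P} fails at $\omega_0$. The substitution $z(t)\mapsto e^{-i\omega_0t}z(t)$ replaces $\Delta(s)$ by $\Delta(s+i\omega_0)$, so we may assume that $\omega_0=0$.
\begin{itemize}
\item[1.] Choose $p^1,p^2,p^3\in K$ with characteristic functions $\Delta_1,\Delta_2,\Delta_3$ such that $\Delta_1(0)=\Delta_2(0)=0$, $d:=\Delta_3(0)\ne0$, and the numbers $m_k=\Delta_k'(0)$, $k=1,2$, have a non-real ratio. For small $t>0$ the function $(1-t)\Delta_k+t\Delta_3$ has a root $-td/m_k+O(t^2)$. Therefore $\re(m_k/d)\ge0$, and equality cannot hold for both $k$. After moving $p^1,p^2$ slightly towards each other we have $\re(m_k/d)>0$ for both. Write $m_1=m_0e^{-i\pi\gamma}$ and $m_2=m_0e^{i\pi\gamma}$ with $0<|\re\gamma|<1/2$.

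\item[2.] For $0<\varepsilon\le1$ let $\Gamma=(I+\varepsilon N)^{-1/2}$, and define on $X=l^2$
\[
A_j=\Gamma\big(p_j^1Q+p_j^2(I-Q)+\varepsilon p_j^3N\big)\Gamma\qquad(0\le j\le n).
\]
The positive operators $\Gamma Q\Gamma$, $\Gamma(I-Q)\Gamma$ and $\varepsilon\Gamma N\Gamma$ sum to $I$. Hence $W\subset K$ and $\Delta(s)=\Gamma F(s)\Gamma$, where
\[
F(s)=\Delta_1(s)Q+\Delta_2(s)(I-Q)+\varepsilon\Delta_3(s)N.
\]
For a unit vector $y$ and $|s|\le1$,
\[
\inner{F(s)y,y}=sm+\nu d+O(|s|^2+\nu|s|),
\]
with $m\in[m_1,m_2]$ and $0\le\nu\le\varepsilon$. By step 1, $|sm+\nu d|\ge c'(|s|+\nu)$ when $\re s\ge0$. So for a small $\rho$, independent of $\varepsilon$, we have $\|F(s)^{-1}\|\le C/|s|$ for $s\in\CC_+$ with $|s|\le\rho$. We also require $|\Delta_3(s)|\ge|d|/2$ for $|s|\le\rho$.

Now fix $\varepsilon$ so small that $\inner{F(s)y,y}$ is bounded away from zero on the whole circle $|s|=\rho$. This circle then lies in the resolvent set of $\cA$. Let $\Pi$ be the corresponding Riesz projection.

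\item[3.] Put $b=\sum_kr_k^{1/2}e_k$ and $\cB=\Pi\binom{\Gamma b}0$. For $s\in\CC_+$ with $|s|\le\rho$, Lemma~\ref{toep} applies to $F(s)/m_0$ and gives
\[
\|F(s)^{-1}b\|\le C\sum_k\frac{r_k^{1/2}}{|s|+r_k}\le C|s|^{-1/2}.
\]
For $|s|\ge\rho$ we have $\|R(s,\cA)\Pi\|\le C/|s|$. By \eqref{res}, $\cB$ satisfies \eqref{weiss}.

\item[4.] Suppose that $\cB$ is admissible, and let $x\in l^2$. Then $\inner{R(s,\cA)\cB,\binom{\Gamma x}0}$ belongs to $H^2$. It differs from $\inner{F(s)^{-1}b,x}$ by a function analytic near $0$. Since $\sum_jr_j\delta_{r_j}$ is a Carleson measure,
\[
\sum_jr_j|\inner{F(r_j)^{-1}b,x}|^2<\infty.
\]
We have $\sum_{k\ne j}(r_jr_k)^{1/2}/(r_j+r_k)=O(1/j)$. So the two parts of Lemma~\ref{toep} give, for large $j$,
\[
\psi_j=\big(m_0+\varepsilon\Delta_3(r_j)\big)\,r_j^{1/2}F(r_j)^{-1}b+O(1/j).
\]
Thus $\sum_j|\inner{\psi_j,x}|^2<\infty$ for every $x$. By the closed graph theorem and duality, $\|\psi f\|\le C\|f\|$ for all polynomials $f$, so $\psi$ is bounded in the disc. This is false, because $\re\gamma\ne0$.\qedhere
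\end{itemize}
\end{proof}

\subsection{Sharpness of the growth bound}
\begin{thm}\label{thm:sharp}
For every $\kappa\in(0,1)$ there is a system $\dot z(t)=A_0z(t)+A_1z(t-1)$, with bounded coefficients and a stable numerical range, such that
\[
\sup_{t\ge0}\frac{\|\cT(t)\|}{\log^\kappa(2+t)}=\infty.
\]
\end{thm}

The construction couples two copies of the previous model through a band of oscillators. The band stores the contributions of $J$ frequency scales and returns them all at the same time.

\begin{proof}
Fix $\gamma\in(\kappa/2,1/2)$ and put $\alpha=\pi\gamma$ and $M=M_\gamma$. Let $\mathcal I$ be the segment $[e^{-i\alpha},e^{i\alpha}]$, which contains the numerical ranges of $M$ and of its transpose $M^\top$. Let $\Sigma$ be the closed sector $|\Arg\nu|\le\pi/2-\alpha$. All constants below are independent of the large integer $J$, and $T=r_J^{-2}$.
\begin{itemize}
\item[1.] \emph{A stable set.} Write the scalar characteristic functions as
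\[
s+(m-1)(1-e^{-s})+\nu=sf_m(s)+\nu,\qquad f_m(s)=1+(m-1)\int_0^1e^{-st}\,dt.
\]
The only zero of $f_0$ in $\overline{\CC_+}$ is a simple zero at $0$. For small $m$ it moves to $-2m+O(|m|^2)$. So we can fix $\mu>0$ such that $f_m$ has no zero in $\overline{\CC_+}$ for $m\in\mu\mathcal I$. By Rouch\'e's theorem there are $\rho,C_0>0$ such that, for these $m$ and $|\nu|\le\rho$, any root of $sf_m(s)+\nu$ in $\overline{\CC_+}$ is simple and within $C_0|\nu|^2$ of $-\nu/m$. By Remark~\ref{rem}, the conditions
\[
m\in\mu\mathcal I,\qquad|\nu|\le\rho,\qquad\re(\nu/m')\ge C_0|\nu|^2\ \text{ for all }m'\in\mu\mathcal I
\]
define a compact, convex, stable set $K$.

\item[2.] \emph{A pencil.} Fix $0\le\varphi\in C_c^\infty(1,2)$ with $\varphi\ne0$, and a small $\varepsilon>0$. Let $\Xi$ be multiplication by $\xi$ on $L^2(0,2)$, and define $V:l^2\oplus l^2\to L^2(0,2)$ by
\[
V(y,y')(\xi)=\varepsilon\sum_{j\le J}\big(r_j\varphi(\xi/r_j)\big)^{1/2}(y_j+e^{i\xi T}y_j').
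\]
The summands have disjoint supports. With $M_2=M^\top\oplus M$, $N_2=N\oplus N$ and $\eta=-ie^{i\alpha}\in\Sigma$, put
\[
\bM=\begin{pmatrix}M_2&0\\0&e^{i\alpha}\end{pmatrix},\qquad\bN=\begin{pmatrix}N_2&\eta V^*\\\eta V&\eta\Xi\end{pmatrix}.
\]
Then $\|\bN\|\le C$, and $\bM$ has numerical range in $\mathcal I$. The quadratic form of $\bN$ at $(\mathbf y,f)$ is
\[
\big(\inner{N_2\mathbf y,\mathbf y}-\eta\|\Xi^{-1/2}V\mathbf y\|^2\big)+\eta\|\Xi^{1/2}f+\Xi^{-1/2}V\mathbf y\|^2.
\]
Since $\|\Xi^{-1/2}V\mathbf y\|^2\le C\varepsilon^2\inner{N_2\mathbf y,\mathbf y}$, this lies in $\Sigma$ for small $\varepsilon$. In particular $\|(s\bM+\bN)^{-1}\|\le C/\re s$ on $\CC_+$.

\item[3.] \emph{The Schur complement.} From now on $s=1/T+i\omega$ with $|\omega|\le3$. The compression of $(s\bM+\bN)^{-1}$ to $l^2\oplus l^2$ is the inverse of
\[
G=sM_2+N_2+e^{i\alpha}V^*(s-i\Xi)^{-1}V.
\]
For $j\le J$ the last term acts on $(y_j,y_j')$ by the matrix
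\[
\varepsilon^2e^{i\alpha}r_j\begin{pmatrix}k_j(0)&k_j(-T)\\k_j(T)&k_j(0)\end{pmatrix},\qquad k_j(a)=\int_0^\infty e^{-st}r_j\check\varphi(r_j(t-a))\,dt.
\]
Clearly $|k_j(a)|\le\|\check\varphi\|_{L^1}$ and $r_jk_j(-T)=O(1/T)$. Fourier inversion and the bound $|e^{-t/T}\mathbf 1_{t>-T}-1|\le2|t|/T$ give
\[
r_jk_j(T)=2\pi e^{-sT}r_j\varphi(\omega/r_j)+O(1/T).
\]
Thus $G=G_0+O(1/T)$, where
\[
G_0=\begin{pmatrix}F^\top&0\\Y&F\end{pmatrix},\qquad F=sM+\diag(\zeta_jr_j),\qquad\zeta_j=1+O(\varepsilon^2).
\]
Here $Y$ is diagonal, with $Y_j=2\pi\varepsilon^2e^{i\alpha}e^{-sT}r_j\varphi(\omega/r_j)$ for $j\le J$ and $Y_j=0$ for $j>J$.

For a unit vector $\mathbf y$, the form of $sM_2+N_2$ has modulus at least $c'(|s|+\inner{N_2\mathbf y,\mathbf y})$. The forms of $G$ and $G_0$ differ from it by at most $C\varepsilon^2\inner{N_2\mathbf y,\mathbf y}$. So for small $\varepsilon$ the operators $G^{-1}$, $G_0^{-1}$ and $F^{-1}$ are $O(1/|s|)$. Hence $G^{-1}-G_0^{-1}=O(T^{-1}|s|^{-2})$, and the integral of this bound over $\omega$ is $O(1)$.

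\item[4.] \emph{A lower bound.} Let $x=(2J)^{-1/2}(e_1+\dots+e_{2J})$. The Taylor coefficients of $\psi=\exp(2\gamma(w+w^3/3+\cdots))$ are non-negative. By Karamata's Tauberian theorem the first $J$ of them have sum at least $c'J^\gamma$. So $\inner{\psi_j,x}\ge c'J^{\gamma-1/2}$ for $j\le J$. As $x$ is real,
\[
\inner{G_0^{-1}(x,0),(0,x)}=-\sum_{j\le J}Y_j\inner{F^{-1}e_j,x}^2.
\]
Multiply by $e^{i\omega T}$ and integrate, substituting $\omega=r_j\xi$ in the $j$th term. By Lemma~\ref{toep}(ii) the result is $-2\pi\varepsilon^2e^{i\alpha-1}$ times
\[
\sum_{j\le J}\int_1^2\frac{\inner{\psi_j,x}^2+O(j^{-2})}{\big(i\xi+\zeta_j+(r_jT)^{-1}\big)^2}\,\varphi(\xi)\,d\xi.
\]
Now $\im(1+i\xi)^{-2}\le-4/25$ on $[1,2]$, and $\zeta_j+(r_jT)^{-1}=1+O(\varepsilon^2+r_J)$. For a fixed small $\varepsilon$ and large $J$, the sum therefore has imaginary part at most $C-c'J^{2\gamma}$. Fix $\chi\in C_c^\infty(-3,3)$ equal to $1$ on $[0,2]$. With step 3 we obtain
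\begin{equation}\label{lower}
\Big\|\int_\RR(s\bM+\bN)^{-1}e^{i\omega T}\chi(\omega)\,d\omega\Big\|\ge c'J^{2\gamma}-C.
\end{equation}

\item[5.] \emph{The delay system.} Let $\delta=T^{-2}$ and
\[
A_1=\mu\bM-I,\qquad A_0=-A_1-\mu(\delta\bN+C_3\delta^2I).
\]
A point $(m,\nu)$ of its numerical range satisfies $m\in\mu\mathcal I$ and $\re(\nu/m')\ge C_3\delta^2\cos\alpha$ for all $m'\in\mu\mathcal I$. Also $|\nu|\le\mu\delta(\|\bN\|+1)$ once $C_3\delta\le1$. So for a suitable constant $C_3$ and all large $J$ we have $W\subset K$.

Next, $\Delta(\delta s)/(\mu\delta)=s\bM+\bN+O(\delta)$, and both $\mu\delta R(\delta s)$ and $(s\bM+\bN)^{-1}$ are $O(T)$. Their difference is therefore $O(\delta T^2)=O(1)$. By Theorem~\ref{thm:log}, $R$ is the Laplace transform of $S$ on all of $\CC_+$, so
\[
\int_\RR\delta R(\delta s)e^{i\omega T}\chi(\omega)\,d\omega=\int_0^\infty e^{-t/T}S(t/\delta)\check\chi(T-t)\,dt.
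\]
Together with \eqref{lower} this gives
\begin{equation}\label{lowerS}
\sup_{t\ge0}e^{-t/T^3}\|S(t)\|\ge c'J^{2\gamma}-C.
\end{equation}

\item[6.] Take the orthogonal sum of these systems over all large $J$. Its coefficients are bounded, and its numerical range lies in the convex set $K$. Suppose that its delay semigroup were $O(\log^\kappa(2+t))$. Then \eqref{lowerS} would give $J^{2\gamma}\le C\log^\kappa T\le C(J\log J)^\kappa$ for all large $J$. This contradicts $2\gamma>\kappa$.\qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:4}
\subsection{One non-scalar coefficient}
Suppose that $W$ is stable and that all coefficients except one, say $A_k$, are multiples of the identity. Put $\tau_0=0$. On the closed convex hull of $W$,
\[
|\Delta_p'(i\omega)-\Delta_q'(i\omega)|=\tau_k|\Delta_p(i\omega)-\Delta_q(i\omega)|.
\]
So \eqref{H} holds with $\beta=1$, and Theorem~\ref{thm:sim} applies.

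Consider in particular $\dot z(t)=Az(t-\tau)+Bu(t)$. It is shown in \cite{PZ} that for $\lambda\in\Lambda_\tau$ all roots of $s-\lambda e^{-s\tau}$ have negative real part. Hence there are no roots in $\CC_+$ for $\lambda\in\overline{\Lambda_\tau}$. At an imaginary root the derivative is $1+s\tau\ne0$. By Remark~\ref{rem}, $\{0\}\times\overline{\Lambda_\tau}$ is stable. We conclude that \emph{if $A$ is bounded with numerical range in $\overline{\Lambda_\tau}$ and $\dim U<\infty$, then $B\in\cL(U,X)$ is infinite-time admissible if and only if}
\[
\sup_{s\in\CC_+}\sqrt{\re s}\,\|(s-e^{-s\tau}A)^{-1}B\|<\infty.
\]
The boundary of $\Lambda_\tau$ is the curve $i\omega e^{i\omega\tau}$, $|\omega|\le\pi/(2\tau)$. Its tangent direction $\pi/2+\omega\tau+\arctan\omega\tau$ increases, by less than $2\pi$ in total, so $\Lambda_\tau$ is convex. The diagonal systems of \cite{PZ} are therefore included. Boundedness of $\cT$ for this equation can also be deduced from \cite{CP}, which concerns functions of a single operator.

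\subsection{Self-adjoint coefficients}
Let $n=1$, let $A_0$ and $A_1$ be self-adjoint, and suppose that $W$ is stable. For real $p,q$,
\[
\im\Delta_p'(i\omega)\overline{\Delta_q'(i\omega)}=\tau(q_1-p_1)\sin\omega\tau=\tau\im\big(\Delta_q(i\omega)-\Delta_p(i\omega)\big).
\]
So \eqref{H} holds again, and Theorem~\ref{thm:sim} applies without any commutativity.

For instance, on an arbitrary open set $\Omega\subset\RR^d$ consider
\[
\partial_tw(x,t)=\nabla^2w(x,t)-k(x)w(x,t-\tau)+(Bu(t))(x),\qquad0\le k\le\frac\pi{2\tau},
\]
with the Dirichlet Laplacian on $L^2(\Omega)$ and measurable $k$. Here $W\subset K=(-\infty,0]\times[-\pi/(2\tau),0]$, and we check that $K$ is stable. If $p_0\le-\pi/(2\tau)$, then $\re\Delta_p(s)\ge\re s$. If $p_0<0$, an imaginary root would satisfy $|\omega|<|p_1|$ and hence $-p_0=p_1\cos\omega\tau\le0$, which is impossible. So no root enters $\CC_+$ as $p_0$ increases. The case $p_0=0$ was treated above, and Remark~\ref{rem} applies to the compact part $p_0\ge-\pi/(2\tau)$. Thus \eqref{weissB} characterises the admissible $B\in\cL(U,X_{-1})$ with $\dim U<\infty$.

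\subsection{A contraction semigroup with a small delay term}
Let $\tau=1$ and $0<\eta_0<1$. Let $K$ consist of the equations with
\[
\Delta_p(s)=s+\nu+i\eta(1-e^{-s}),\qquad0\le\nu\le1,\quad-\eta_0\le\eta\le\eta_0.
\]
Then $|\Delta_p(s)|\ge(1-\eta_0)|s|$ on $\CC_+$, so $K$ is stable. It also follows that $\|R'(s)\|\le C|s|^{-2}$ whenever $W\subset K$, and \eqref{inv} shows that $\cT$ is bounded. However, for $\nu=0$ we have $\Delta_p(0)=0$ and $\Delta_p'(0)=1+i\eta$, so \eqref{P} fails.

Since $\|R(s)\|\le C/|s|$ on all of $\CC_+$, the projection $\Pi$ can be omitted from the proof of Theorem~\ref{thm:main}. We obtain a system $\dot z(t)=A_0z(t)+A_1z(t-1)+Bu(t)$ in which $A_0$ generates a contraction semigroup, $A_1$ is skew-adjoint with $\|A_1\|\le\eta_0$, and the delay semigroup is bounded. Its control operator $B\in\cL(\CC,X)$ satisfies \eqref{weissB} but is not infinite-time admissible.

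\section{Conclusions}\label{sec:5}
The suggestion in \cite{PZ} that a scalar stability region should replace contractivity is borne out well beyond diagonal systems, once eigenvalues are replaced by the numerical range. With one non-scalar coefficient, or with self-adjoint coefficients and one delay, nothing more is needed. In general a second obstruction appears, and it has no undelayed counterpart, because without delay $\Delta_p'=1$. For the families in Theorem~\ref{thm:main} the phase condition describes this obstruction exactly.

Some questions remain. Theorem~\ref{thm:sharp} shows that the exponent of the logarithm is optimal, but not that the rate $\log t$ is attained by a single system. For sets that are not subanalytic we have not closed the gap between \eqref{P} and \eqref{H}. Distributed delays and unbounded delay coefficients are not treated here.

\end{document}
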